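# A Single-level Analysis of Behavior Inference from Distributed and Streaming Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the consensus, local regret, and constraint violation guarantees that Liu and Zhu (NeurIPS 2023) state for their algorithm MA-BIRDS. The algorithm was designed for a bi-level problem, but its two updates are the two blocks of one stochastic gradient step on the expected negative log likelihood. Freezing the parameters at the start of the data window yields one descent relation, which gives both the regret bound and the violation bound.

We keep the original setting of bounded smooth rewards, linear hard constraints, i.i.d. demonstrations, and a jointly connected doubly stochastic network, and we correct two misprints in the statement. For finite action sets, we recover every rate, remove the upper bound on the step-size constants, and halve the regret floor. For continuous action sets, we use a lower bound on the expected loss, which the original formulation implies, and we measure policy consensus by log-ratios. Examples show that the continuous-action statement is false without these two qualifications.

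## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrated behavior by a reward function, and its constrained variant also estimates what the demonstrators must avoid. Liu and Zhu [1] study this task when demonstrations arrive over time at the nodes of a network. In their algorithm, MA-BIRDS, each learner averages with its neighbors and takes one reward step and one cost step per iteration. Their main theorem bounds the disagreement between learners, the local regret, and the cumulative constraint violation.

The development leading to that theorem is bi-level. It passes through duality for a constrained control problem, uniqueness of the inner solution, implicit differentiation with an inverse Hessian, and an error bound for an approximate outer gradient. This paper shows that the guarantees need none of these steps.

**Related works and our simplifications**. The ingredients of our proof are known.

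- The formula for the likelihood gradient comes from maximum causal entropy IRL [3]. See [4, Section 3.2] and [5], and see [6] for a telescoping proof on general spaces.
- Paper [7] observes that constraint inference can be reduced to ordinary IRL.
- Paper [2] treats online gradient descent as stochastic gradient descent in a centralized IRL problem without constraints.
- The consensus argument follows [8], and the descent argument is the usual one for non-convex stochastic gradients [9].
- Comparing with an earlier or nearby iterate is a standard way to handle dependent samples [10, 11].

We know of no proof of the theorem other than that of [1]. Our comparison is with the main text of [1]. We did not have its supplementary material, and individual steps below may also appear there.

**Contribution statement**. The contributions are twofold. First, we give a self-contained proof using one function and one reference point. The function is the expected loss, whose gradient controls both regret and violation. The reference point is the network average at the start of the window, and passing to it removes the consensus error and the effect of reused data at once. Second, we determine how the statement must be read. It contains two misprints, and for continuous actions it needs a loss that is bounded below and a relative measure of policy consensus. Appendix A contains the whole proof. Appendix B only justifies these points about the statement.

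## 2 Model

This section recalls the setting of [1]. Only joint states and joint actions matter for the analysis.

**Experts**. The experts act in a Markov game with state set $\mathcal S$, action set $\mathcal A$, initial distribution $P_0$, transition kernel $P$, discount factor $\gamma\in(0,1]$, and horizon $T$. We allow $T=\infty$ if $\gamma<1$. Integrals over $\mathcal A$ use a finite reference measure, which is the counting measure when $\mathcal A$ is finite. For a bounded function $u$, write
$$J_u(\pi)\triangleq E^\pi\Big[\sum_{t=0}^T\gamma^t u(S_t,A_t)\Big].$$
The cost is $c_E=\omega_E^\top\phi$, where $\omega_E\ge0$ and $\phi$ is a known, bounded, nonnegative feature vector. The constraint is hard, so the expert policy satisfies $J_{c_E}(\pi_E)=0$.

At iteration $n$, the experts produce a batch $\{\zeta^{[v]}(n)\}_{v=1}^{N_L}$ of trajectories of $\pi_E$. The batches are identically distributed, and each is independent of all earlier iterations. This is the sampling model of [1] (see also [2, Section 3]).

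**Learners**. Learner $v\in\{1,\dots,N_L\}$ sees only $\zeta^{[v]}(n)$. It keeps a reward parameter $\theta^{[v]}$ and a cost parameter $\omega^{[v]}$, and it communicates through nonnegative weights $W^{[vv']}(n)$. The following assumptions are those of [1].

**Assumption 1.** *Uniformly in $\theta$, $s$, and $a$, we have $|r_\theta|\le C$, $\|\nabla_\theta r_\theta\|\le\bar C$, and $\|\nabla^2_{\theta\theta}r_\theta\|\le\tilde C$.*

**Assumption 2.** *For some integer $B\geq1$, the links with positive weight during any $B$ consecutive iterations form a strongly connected graph.*

**Assumption 3.** *Each $W(n)$ is doubly stochastic. Its diagonal entries and all its nonzero entries are at least a fixed $\epsilon\in(0,1)$.*

**Notions and notations**. For a trajectory $\zeta=(s_t,a_t)_{t=0}^T$, put
$$x\triangleq(\theta,\omega),\qquad R_x\triangleq r_\theta+\omega^\top\phi,\qquad \psi(x,\zeta)\triangleq\sum_{t=0}^T\gamma^t\nabla R_x(s_t,a_t).$$
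A gradient without a subscript is taken in $x$. Let $\Gamma\triangleq\sum_{t=0}^T\gamma^t$ and $K\triangleq\sup\|\nabla R_x\|<\infty$. Then $\psi$ is bounded by $K\Gamma$ and is $\tilde C\Gamma$-Lipschitz in $x$. Constants in $O(\cdot)$ are deterministic and do not depend on $n$, $N$, or the window length $l$.

## 3 Problem Formulation

The parameter $x$ determines the constrained soft Bellman policy $\pi_x$ through
$$Q_t(s,a)=R_x(s,a)+\gamma\!\int V_{t+1}(s')P(ds'|s,a),\qquad V_t(s)=\ln\!\int_{\mathcal A}e^{Q_t(s,a)}da,\tag{1}$$
with $V_{T+1}=0$ and $\pi_{x,t}(a|s)=e^{Q_t(s,a)-V_t(s)}$. For $T=\infty$, we use the bounded stationary solution. The losses of a trajectory and of a batch are
$$f(x,\zeta)\triangleq-\sum_{t=0}^T\gamma^t\ln\pi_{x,t}(a_t|s_t),\qquad L(x,n)\triangleq\sum_{v=1}^{N_L}f(x,\zeta^{[v]}(n)),$$
with $L(x,n)=0$ for $n\le0$.

**The bi-level optimization**. In [1], the outer level minimizes $L$ over $\theta$. The inner level minimizes over $\omega$ the function
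$$G(\omega;\theta,n)\triangleq\max_\pi\{H(\pi)+J_{R_x}(\pi)\}-\omega^\top\hat\mu_n.$$
Here $H(\pi)\triangleq-E^\pi[\sum_t\gamma^t\ln\pi_t(A_t|S_t)]$ is the causal entropy, and $\hat\mu_n$ is the average of $\sum_t\gamma^t\phi(s_t,a_t)$ over batch $n$. The local regret [12] at iteration $n$ is $\|Z_n(x)\|^2$, where
$$Z_n(x)\triangleq\frac1l\sum_{i=0}^{l-1}\nabla L(x,n-i).$$
We use the full gradient in $(\theta,\omega)$, so our bound also covers each partial gradient.

**The single-level optimization**. Our analysis uses only the expected loss
$$F(x)\triangleq E^{\pi_E}[f(x,\zeta)].$$

**Assumption 4** (automatic for finite $\mathcal A$)**.** *The function $F$ is bounded below.*

For finite $\mathcal A$, we have $F\ge0$. For general $\mathcal A$, the assumption holds if $H(\pi_E)>-\infty$. It also holds if the inner problem has a finite optimal value (Appendix B.1). The formulation (3)-(4) of [1] presupposes an inner minimizer, so Assumption 4 adds nothing to that formulation.

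## 4 Algorithm and Performance Guarantee

This section has two parts. The first writes MA-BIRDS as a gradient method for $F$. The second introduces the reference point and states the guarantee. Assumptions 1-3 are in force throughout.

### 4.1 One gradient for both levels

**Lemma 1.** *The gradients $\nabla\ln\pi_{x,t}(a|s)$, $\nabla f(x,\zeta)$, and $\nabla F(x)$ are bounded and Lipschitz in $x$, uniformly in their other arguments. Moreover,*
$$\nabla F(x)=E^{\pi_x}[\psi(x,\zeta)]-E^{\pi_E}[\psi(x,\zeta)],\tag{2}$$
*and both terms on the right are Lipschitz in $x$.*

The $\omega$-block of (2) is $J_\phi(\pi_x)-J_\phi(\pi_E)$. Since $J_{c_E}(\pi_E)=0$, the constraint violation is a directional derivative of $F$:
$$J_{c_E}(\pi_x)=\omega_E^\top\nabla_\omega F(x).\tag{3}$$

MA-BIRDS replaces the two expectations in (2) by sample averages. Its step sizes are $\alpha(n)=\bar\alpha/n^{\eta_1}$ and $\beta(n)=\bar\beta/n^{\eta_2}$, with $\eta_1,\eta_2\in(1/2,1)$. Let $D(n)$ be the diagonal matrix that multiplies the $\theta$-block by $\alpha(n)$ and the $\omega$-block by $\beta(n)$.

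---

**Algorithm 1** MA-BIRDS [1], written in the variable $x$

Fix initial points $x^{[v]}(1)$. At iteration $n$, learner $v$ simulates $m^{[v]}\ge1$ trajectories $\zeta^j$ of $\pi_{x^{[v]}(n)}$ and sets
$$g^{[v]}(n)=\frac1l\sum_{i=0}^{\min(l,n)-1}\Big[\frac1{m^{[v]}}\sum_{j=1}^{m^{[v]}}\psi\big(x^{[v]}(n),\zeta^j\big)-\psi\big(x^{[v]}(n),\zeta^{[v]}(n-i)\big)\Big],$$
$$x^{[v]}(n+1)=\sum_{v'=1}^{N_L}W^{[vv']}(n)\,x^{[v']}(n)-D(n)\,g^{[v]}(n).$$

---

The two blocks of $g^{[v]}(n)$ are the window averages of the estimators $\hat\nabla L^{[v]}$ and $\hat\nabla G^{[v]}$ of [1].

### 4.2 Consensus and descent from a frozen point

The iterate $x^{[v]}(n)$ depends on the demonstrations in its window, so $g^{[v]}(n)$ need not be an unbiased gradient. We therefore compare every iterate with a point that has seen none of these demonstrations. A bar denotes the average over learners. Let $h(n)\triangleq\alpha(n)+\beta(n)$, and for $n\ge l$ let
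$$y(n)\triangleq\bar x(n-l+1),\qquad \delta(n)\triangleq\sum_{k=n-l+1}^n h(k).$$

**Lemma 2.** *For all $v,v'$, we have $\|\theta^{[v]}(n)-\theta^{[v']}(n)\|=O(\alpha(n))$ and $\|\omega^{[v]}(n)-\omega^{[v']}(n)\|=O(\beta(n))$. For $n\ge l$, the points $x^{[v]}(n)$, $\bar x(n)$, and $\bar x(n+1)$ lie within $O(\delta(n))$ of $y(n)$.*

**Lemma 3.** *If Assumption 4 also holds, then*
$$\sum_{n\ge l}E\big[\alpha(n)\|\nabla_\theta F(y(n))\|^2+\beta(n)\|\nabla_\omega F(y(n))\|^2\big]=O(l).$$

As in [1], let $C_L$ be a Lipschitz constant of $L(\cdot,n)$ valid for all data. Lemma 1 provides one.

**Theorem 1.** *Suppose Assumptions 1-3 hold and, if $\mathcal A$ is infinite, so does Assumption 4. Let $\eta_1,\eta_2\in(1/2,1)$, $\bar\alpha,\bar\beta>0$, and $1\le l\le N$. Then Algorithm 1 satisfies the following for all learners $v,v'$.*

*(consensus):*
$$\|\theta^{[v]}(N)-\theta^{[v']}(N)\|=O(N^{-\eta_1}),\qquad\|\omega^{[v]}(N)-\omega^{[v']}(N)\|=O(N^{-\eta_2}),$$
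$$\sup_{t,s,a}\big|\ln\pi_{x^{[v]}(N),t}(a|s)-\ln\pi_{x^{[v']}(N),t}(a|s)\big|=O(N^{-\eta_1}+N^{-\eta_2}).$$
*The last rate also holds in total variation, uniformly over states. It holds with the logarithms removed if $\mathcal A$ is finite or, more generally, if the learned densities are uniformly bounded.*

*(average local regret):*
$$\frac1N\sum_{n=1}^NE\big[\|Z_n(x^{[v]}(n))\|^2\big]\le O\Big(\frac l{N^{1-\eta_1}}+\frac l{N^{1-\eta_2}}\Big)+\frac{C_L^2}{l}.$$

*(cumulative constraint violation):*
$$\sum_{n=1}^NE\big[J_{c_E}^2(\pi_{x^{[v]}(n)})\big]=O(lN^{\eta_2}).$$

For each fixed $l$, these are the rates of [1, Theorem 1]. The terms $\bar\epsilon^N$, $1/N$, and $1$ displayed there are of lower order. The floor $2C_L^2/l$ is halved, and the upper bound on $\bar\alpha$ and $\bar\beta$ is not needed.

The statement corrects two misprints in [1]:

1. The pseudocode there gives $\alpha$ to $\omega$ and $\beta$ to $\theta$, whereas the theorem and corollary attach $\eta_1$ to $\theta$ and $\eta_2$ to $\omega$. We follow the theorem. For the other labeling, exchange $\eta_1$ and $\eta_2$.
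2. The theorem there prints $1/l$ outside the squared norm, whereas the definition of local regret [1, equation (3)] has it inside. We follow the definition.

Appendix B.2 shows that both literal readings are false.

The same proof gives the result of [1] on linear rewards.

**Corollary 1.** *In Theorem 1, replace Assumption 1 by $r_\theta=\theta^\top\chi$ and $r_E=\theta_E^\top\chi$, where $r_E$ is the experts' reward and $\chi$ is a bounded feature vector. Then*
$$\frac1N\sum_{n=1}^NE\big[(J_{r_E}(\pi_{x^{[v]}(n)})-J_{r_E}(\pi_E))^2\big]=O(l/N^{1-\eta_1}).$$

## 5 Discussion and future work

The guarantees of MA-BIRDS follow from consensus and from descent on one function. This explains why no relation between $\eta_1$ and $\eta_2$ is required: neither variable has to track the other.

Avoiding the inner solution also matters for correctness. If every soft Bellman policy has positive expected cost, the inner problem has no minimizer (Appendix B.1), contrary to [1, Lemma 2]. Theorem 1 still applies in that case.

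Like [1], we assume that simulated trajectories come from the exact soft Bellman policy. Inexact policies and correlated demonstrations are left for future work.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $T<\infty$ first. Differentiating (1) gives
$$\nabla V_t=E_{a\sim\pi_{x,t}}[\nabla Q_t],\qquad\nabla^2V_t=E_{a\sim\pi_{x,t}}[\nabla^2Q_t]+\mathrm{Cov}_{a\sim\pi_{x,t}}(\nabla Q_t).\tag{4}$$
By backward induction, the gradients of $Q_t$ and $V_t$ are bounded by $K\Gamma$ and their Hessians by $\Gamma(\tilde C+K^2\Gamma^2)$. These bounds also justify differentiating under the integrals at each step.

For $T=\infty$, the recursion (1) is a $\gamma$-contraction, so $(Q,V)$ is the limit of the finite-horizon $(Q_0,V_0)$. The bounds above and the Arzelà–Ascoli theorem show that the gradients converge as well. The limiting gradients are therefore bounded, Lipschitz, and satisfy the first identity of (4).

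Since $\ln\pi_{x,t}=Q_t-V_t$, the regularity claims follow.

Let $U(x)\triangleq E[V_0(S_0)]$. For any fixed policy $\pi$, telescoping gives
$$E^\pi[f(x,\zeta)]=E^\pi\Big[\sum_{t=0}^T\gamma^t\big(V_t(S_t)-\gamma V_{t+1}(S_{t+1})-R_x(S_t,A_t)\big)\Big]=U(x)-J_{R_x}(\pi).\tag{5}$$
Hence $E^\pi[\nabla f]=\nabla U-E^\pi[\psi]$. At $\pi=\pi_x$, the left side vanishes by (4), so $E^{\pi_x}[\psi]=\nabla U(x)$, which is Lipschitz. Taking $\pi=\pi_E$ gives (2). The last term of (2) is Lipschitz because $\psi$ is. ∎

### A.2 Proof of Lemma 2

Let $M=BN_L$. Fix a column of the product $W(n+k)\cdots W(n)$ and let $k$ grow. The support of this column never shrinks, because the diagonals are positive. By Assumption 2, it gains an index every $B$ steps until it is full. Thus every entry of $W(n+M-1)\cdots W(n)$ is positive, and hence at least $\epsilon^M$. A stochastic matrix with such entries shrinks the diameter of a family of vectors by the factor $1-\epsilon^M$.

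Let $d(n)\triangleq\max_{v,v'}\|\theta^{[v]}(n)-\theta^{[v']}(n)\|$. Since $\|g^{[v]}(n)\|\le2K\Gamma$,
$$d(n+M)\le(1-\epsilon^M)\,d(n)+4MK\Gamma\alpha(n).$$
We have $\alpha(n)/\alpha(n+M)\to1$, so for large $n$ the ratio $u(n)=d(n)/\alpha(n)$ satisfies $u(n+M)\le(1-\epsilon^M/2)u(n)+O(1)$. Therefore $u$ is bounded. The same argument applies to $\omega$ and $\beta$.

In particular, $\|x^{[v]}(n)-\bar x(n)\|=O(h(n))$. Double stochasticity gives
$$\bar x(k+1)=\bar x(k)-D(k)\bar g(k),\tag{6}$$
which is a step of length $O(h(k))$. Summing over the window proves the last claim. ∎

### A.3 Proof of Lemma 3

The sequence $h$ is decreasing, each index lies in at most $l$ windows, and $\eta_1,\eta_2>1/2$. Therefore
$$\sum_{n\ge l}h(n)\delta(n)\le l\sum_{k\ge1}h(k)^2=O(l),\qquad\sum_{n=l}^N\delta(n)\le l\sum_{k=1}^Nh(k)=O(l\sqrt N).\tag{7}$$

Fix $n\ge l$. Let $E_n$ denote expectation given iterations $1,\dots,n-l$. These iterations determine $y(n)$ and are independent of the $l$ batches in the window.

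Given all iterations before $n$, the simulated term of $g^{[v]}(n)$ has mean $E^{\pi_x}[\psi(x,\zeta)]$ at $x=x^{[v]}(n)$. Replace $x^{[v]}(n)$ by $y(n)$ in this mean and in the demonstration terms. By Lemmas 1 and 2, this costs $O(\delta(n))$. After the replacement, each demonstration term has conditional mean $E^{\pi_E}[\psi(y(n),\zeta)]$ under $E_n$. So (2) gives
$$E_n[\bar g(n)]=\nabla F(y(n))+O(\delta(n)).$$

The step (6) has length $O(h(n))$ and stays within $O(\delta(n))$ of $y(n)$. Since $\nabla F$ is Lipschitz,
$$F(\bar x(n))-F(\bar x(n+1))=\nabla F(y(n))^\top D(n)\bar g(n)+O(h(n)\delta(n)).$$
Taking expectations and using that $\nabla F$ is bounded, we obtain
$$E\big[\nabla F(y(n))^\top D(n)\nabla F(y(n))\big]=E\big[F(\bar x(n))-F(\bar x(n+1))\big]+O(h(n)\delta(n)).$$

Now sum over $n\ge l$. The errors total $O(l)$ by (7). The differences telescope to at most $E[F(\bar x(l))]-\inf F$. This is $O(l)$, because $F$ is Lipschitz and bounded below and $\|\bar x(l)-\bar x(1)\|=O(l)$. ∎

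### A.4 Proof of Theorem 1

**Consensus**. Lemma 2 gives the parameter bounds, and Lemma 1 transfers them to $\ln\pi$. The remaining policy bounds follow from $|p-q|\le\max(p,q)\,|\ln p-\ln q|$, either by integrating over actions or by bounding $\max(p,q)$. For finite $\mathcal A$, this maximum is at most $1$.

**Constraint violation**. The step sizes decrease, so Lemma 3 yields
$$\sum_{n=l}^NE\|\nabla_\theta F(y(n))\|^2=O(lN^{\eta_1}),\qquad\sum_{n=l}^NE\|\nabla_\omega F(y(n))\|^2=O(lN^{\eta_2}).\tag{8}$$
The squared norm of a bounded Lipschitz map is Lipschitz. Hence (3) and Lemma 2 give, for $n\geq l$,
$$J_{c_E}^2(\pi_{x^{[v]}(n)})\le\|\omega_E\|^2\|\nabla_\omega F(y(n))\|^2+O(\delta(n)).$$
The terms with $n<l$ total $O(l)$. By (7) and (8), the whole sum has expectation $O(lN^{\eta_2}+l\sqrt N)=O(lN^{\eta_2})$.

**Local regret**. The map $Z_n$ is also bounded and Lipschitz, so for $n\geq l$,
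$$\|Z_n(x^{[v]}(n))\|^2=\|Z_n(y(n))\|^2+O(\delta(n)).$$
Under $E_n$, the vector $Z_n(y(n))$ is an average of $l$ i.i.d. vectors. They have mean $N_L\nabla F(y(n))$ and norm at most $C_L$, so their variance $\sigma_n^2$ is at most $C_L^2$. Thus
$$E\|Z_n(x^{[v]}(n))\|^2=N_L^2\,E\|\nabla F(y(n))\|^2+\frac{E[\sigma_n^2]}{l}+O(\delta(n)).\tag{9}$$
Sum using (7) and (8), add $O(l)$ for the terms with $n<l$, and divide by $N$. ∎

### A.5 Proof of Corollary 1

Sections A.1-A.4 use the derivative bounds of Assumption 1 and the boundedness of $r_\theta$ for each fixed $\theta$. They do not use the uniform constant $C$, so they apply to linear rewards. By (2),
$$J_{r_E}(\pi_x)-J_{r_E}(\pi_E)=\theta_E^\top\nabla_\theta F(x).$$
Repeat the constraint violation argument with the first bound of (8). ∎

## Appendix B: Discussion of the statement

### B.1 Assumption 4 and the inner problem

Gibbs' inequality gives $E^\pi[f(x,\zeta)]\ge H(\pi)$, with equality at $\pi=\pi_x$. In particular, $F\ge H(\pi_E)$. Together with (5), it also gives
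$$U(x)=\max_\pi\{H(\pi)+J_{R_x}(\pi)\},\qquad G(\omega;\theta,n)=U(\theta,\omega)-\omega^\top\hat\mu_n.$$

Suppose that for one $\theta_0$ the inner problem has a finite value almost surely. Then $\hat\mu_n$ lies almost surely in the convex set
$$\{z:\ \inf_\omega[U(\theta_0,\omega)-\omega^\top z]>-\infty\}.$$
In finite dimensions, its mean $J_\phi(\pi_E)$ must lie in the same set. (Otherwise some hyperplane through the mean has the set on one side. The random vector then lies in that hyperplane almost surely, and induction on the dimension gives a contradiction.) By (5), $F(\theta_0,\cdot)$ is bounded below. Since $|r_\theta|\le C$, changing $\theta$ changes $F$ by at most $4C\Gamma$. This proves Assumption 4.

The inner value need not be attained. The hard constraint gives $\omega_E^\top\hat\mu_n=0$ almost surely, so $\omega_E^\top\nabla_\omega G=J_{c_E}(\pi_x)$. If this cost is positive for every $x$, then $G$ has no stationary point.

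### B.2 Why the qualifications are needed

All examples have $T=0$ and $r_\theta\equiv r_E\equiv0$. There are two learners with independent samples, one simulation each, initial points $0$, and weights $W^{[vv']}=1/2$. Assumptions 1-3 hold.

**Step-size labels**. Take one state, $\mathcal A=\{0,1\}$, $\phi(a)=a$, $\omega_E=0$, a uniform expert, and $l=1$. Then $\omega^{[1]}(n+1)-\omega^{[2]}(n+1)$ is the step size of $\omega$ times an integer that is odd with probability $1/2$. If that step size were $\alpha(n)$ with $\eta_1<\eta_2$, the disagreement would not be $O(N^{-\eta_2})$.

**Position of $1/l$**. In the same game with any fixed $l$, we have $\sigma_n^2=1/2$ in (9). Moving $1/l$ outside the squared norm multiplies the regret by $l$. Its average then has lower limit at least $1/2$, which exceeds $2C_L^2/l$ when $l>4C_L^2$.

**Dependence on $l$**. The constants in [1] must be allowed to depend on $l$. In the same game, take $\omega_E=1$, an expert who always plays $0$, and $l=N$. Since $\|g^{[v]}(n)\|\le n/l$, the iterates stay bounded for $n\le N^{1/(2-\eta_2)}$. The violation is then at least a constant times $N^{1/(2-\eta_2)}$, and $1/(2-\eta_2)>\eta_2$.

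**Assumption 4 for continuous actions**. Take $\mathcal S=\{1,2,\dots\}$, $\mathcal A=[0,1]$, $\phi(s,a)=\mathbf 1\{a>e^{-s}\}$, $\omega_E=1$, and $l=1$. Let the expert be uniform on $[0,e^{-s}]$. Then
$$\pi_x(a|s)=\frac{e^{\omega\phi(s,a)}}{e^{-s}+(1-e^{-s})e^\omega}.$$
In every state $s\ge|\omega|$, this policy violates the constraint with probability at least $1/3$. Choose $P_0(s\ge k)=1/(1+\ln k)$. Since $|\omega^{[v]}(n)|\le\bar\beta n$, the cumulative violation is at least a constant times $N/\ln^2N$. This is not $O(N^{\eta_2})$.

**Absolute differences of densities**. In the preceding game, choose $P_0(s=k)=2^{-k}$ instead. Then $H(\pi_E)=-2$, so Assumption 4 holds. With positive probability, the first $n$ simulations of learner 1 all violate the constraint and those of learner 2 never do. On this event,
$$\omega^{[2]}(n+1)=-\frac12\sum_{k<n}\beta(k),\qquad\omega^{[1]}(n+1)=\omega^{[2]}(n+1)-\beta(n).$$
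Since $\pi_x(0|s)\to e^{-\omega}$ as $s\to\infty$, the supremum distance between the two densities is at least $\beta(n)\exp\big(\frac12\sum_{k<n}\beta(k)\big)$, which tends to infinity. So for continuous actions, absolute differences of densities admit no deterministic vanishing bound in general, while the log-ratio bound of Theorem 1 holds.
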